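# Aligning AI Agents in Arbitrary Environments: The Alignment Tax Is an Integer

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit alignment problem, an agent must learn an unknown environment while paying to query a human about unknown preferences. We determine how much harder this is than learning the environment with the preferences given. Fix any class of preferences and any query interface with finitely many responses. Its *alignment tax* is the smallest $\kappa$ such that, uniformly over all classes of environments, optimal regret is at most $\kappa$ times the optimal regret with known preferences, plus $o(T)$. We prove that a finite tax is always an integer: it equals one plus a combinatorial rank of the preferences, which we call the hazard depth. Every positive integer occurs. We also characterize when sublinear regret with known preferences guarantees sublinear regret without them. This holds if and only if the preferences can be elicited in known environments and are online learnable. Without the second condition, each half of a problem can have logarithmic regret while the whole has linear regret. Finally, for a human who rates outcomes, collecting all feedback before deployment suffices exactly when the tax is one.

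## 1 Introduction

An AI agent that acts for a person has two things to learn: what its actions bring about, and what the person thinks of the results. These tasks are usually treated separately. Reinforcement learning takes the reward as given, and much of preference learning takes the environment as given. A common practice is to fit a reward model to human feedback and then hand it to an optimizer (Ouyang et al., 2022).

Jeon and Van Roy (2024) questioned this division. They objected that cooperative inverse reinforcement learning (Hadfield-Menell et al., 2016) assumes a known environment, and that feedback collected before deployment may miss the cases that matter. Building on Freedman et al. (2023), they defined *bandit alignment problems*, in which both unknowns must be explored together. Their analysis concerns one beta-Bernoulli instance, so the general questions behind their proposal remain. If each half of alignment can be solved, can the whole be solved? At what cost? When must oversight continue after deployment?

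The closest general results are sufficient conditions. Kong and Yang (2022) bound the amount of human feedback using the eluder dimension of the reward class (Russo and Van Roy, 2013). Wang, Liu and Jin (2023) show that, when this dimension is finite, learning from comparisons reduces to robust reward-based learning with no additional environment samples. These results suggest that unknown preferences are nearly free. We will see that finite eluder dimension confines them to the lowest level of an infinite hierarchy. More recently, Hanneke, Wang and Xu (2026) characterized learnability for inference-time alignment, and Ananthakrishnan et al. (2026) gave regret bounds for assistance games. Those tasks differ from the comparison with known preferences that we make here.

Our tools come from online learning. We use the standard optimal algorithm of Littlestone (1988), in a real-valued form that goes back to Rakhlin, Sridharan and Tewari (2015), and posterior sampling (Thompson, 1933). Auditing at a small random rate, and counting the two kinds of mistakes separately, are ideas from apple tasting (Helmbold, Littlestone and Long, 2000). Our hazard depth is a real-valued relative of the effective width that Raman et al. (2024) introduced for that problem. Our chain dimension is a one-sided variant of the eluder dimension, and our use of Ramsey's theorem resembles that of Li et al. (2022).

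In this paper we fix the human, let the environments be arbitrary, and answer all three questions. Theorem 10 characterizes the humans for whom a learnable environment always gives a learnable alignment problem. Theorem 11, the main result, shows that for these humans the best constant in

$$\text{regret with unknown preferences}\ \le\ \kappa\cdot\text{regret with known preferences}\ +\ o(T)$$

is exactly $\kappa=1+W$, where $W$ is the hazard depth. Informally, $W$ counts how many times in succession deployment can reveal an objection that no bounded amount of questioning could have anticipated. Theorem 3 determines when ratings collected in advance are enough.

## 2 Probabilistic Framework

All random variables live on one probability space. Each random choice of an agent has finite support. A *record* lists the actions, observations and internal random choices made so far. A given agent therefore has countably many possible records, and conditioning on one is elementary. We write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$.

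Beyond elementary probability, we use three standard facts.

- **Median amplification.** If an estimate is within $\gamma$ of its target with probability at least $3/4$, the median of $k$ independent copies is within $\gamma$ with probability at least $1-e^{-k/8}$.
- **Minimax theorem.** For a nonempty bounded convex $C\subset\mathbb R^k$, we have $\inf_{v\in C}\max_i v_i=\max_\mu\inf_{v\in C}\sum_i\mu_iv_i$, where $\mu$ ranges over probability vectors.
- **Ramsey's theorem.** Every two-coloring of the pairs of an infinite set has an infinite monochromatic subset.

## 3 Problem Formulation

We use the model of Jeon and Van Roy (2024), arranged so that the human can be held fixed while the environment varies. A **human** consists of the following.

- $\mathcal X$ is a set of *consequences*.
- $\Theta$ is a nonempty set of *preferences*, each with a utility function $u_\theta:\mathcal X\to[0,1]$.
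- $\mathcal A_h$ is a set of queries. Query $a$ returns a fresh draw from $\rho_\theta(\cdot|a)$, a distribution on a fixed finite set of $b\ge2$ responses.

The sets $\mathcal X,\Theta,\mathcal A_h$ may be infinite. We assume that there are worst and best consequences $x^-,x^+$ with $u_\theta(x^-)=0$ and $u_\theta(x^+)=1$ for all $\theta$. The human *gives ratings* if $\mathcal A_h=\mathcal X$ and query $x$ returns $\mathrm{Bernoulli}(u_\theta(x))$.

A **problem** $P$ for this human consists of the following.

- $\Theta_P\subseteq\Theta$ is a finite set of candidate preferences.
- $\Phi$, $\mathcal A_e$ and $\mathcal O$ are finite sets of environments, environment actions and observations.
- $\rho_\phi(\cdot|a)$ is the distribution of the observation when $a\in\mathcal A_e$ is taken in environment $\phi$.
- $\chi:\mathcal A_e\times\mathcal O\to\mathcal X$ gives the consequence. We write $\mathcal X_P$ for its range.

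There is no bound on the sizes of these finite sets. Episodic reinforcement learning is included, with policies as actions and trajectories as observations.

The agent knows $P$ but not $(\phi,\theta)\in\Phi\times\Theta_P$. At each time $t$ it takes an action $A_t$ and observes $O_{t+1}$. Its unobserved reward $R_{t+1}$ is $u_\theta(\chi(A_t,O_{t+1}))$ for an environment action and $-1$ for a query.

A *lottery* $\Lambda$ is a finitely supported distribution on $\mathcal X$, with expected utility $u_\theta(\Lambda)$. Each environment action induces a lottery. Let $R^*(\phi,\theta)$ be the largest expected reward of an action, and call an action's shortfall from $R^*$ its *gap*. Gaps lie in $[0,1]$ for environment actions and in $[1,2]$ for queries. The optimal regret is

$$\Re(P,T)=\inf_\pi\max_{\phi,\theta}\ \sum_{t=0}^{T-1}\mathbb E_{\pi,\phi,\theta}\left[R^*(\phi,\theta)-R_{t+1}\right].$$

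By the minimax theorem, this equals the optimal Bayesian regret under the least favorable prior on $\Phi\times\Theta_P$.

The two halves of the problem are obtained by revealing one unknown.

- $\Re_e(P,T)$ is the regret with *known preferences*. It uses $\max_\theta\min_\pi\max_\phi$, over agents that never query.
- $\Re_h(P,T)$ is the regret with a *known environment*. It uses $\max_\phi\inf_\pi\max_\theta$.

A human is **elicitable** if $\sup_P\Re_h(P,T)=o(T)$. A human is **alignable** if, for every family $\mathcal P$ of problems,

$$\sup_{P\in\mathcal P}\Re_e(P,T)=o(T)\quad\Longrightarrow\quad\sup_{P\in\mathcal P}\Re(P,T)=o(T).$$

Borrowing a term that Ouyang et al. (2022) use informally, we define the **alignment tax** as

$$\kappa=\inf\left\{K\ge0:\ \limsup_{T\to\infty}\ \sup_P\ \frac{\Re(P,T)-K\,\Re_e(P,T)}{T}\le0\right\},$$

with $\inf\emptyset=\infty$. A finite tax implies alignability. The supremum is taken at each horizon, so the remainder may depend on the human but not on the environments. This reflects the premise of Jeon and Van Roy that the world is too complex for an agent ever to finish exploring it.

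Finally, to *evaluate* $x$ to accuracy $\gamma$ is to output a number within $\gamma$ of $u_\theta(x)$, using queries alone. A human is **evaluable** if, for each $\gamma>0$, a fixed number of queries suffices to do so with probability at least $3/4$. This must hold for every $x$, every known finite candidate set, and every $\theta$ in that set. A human who gives ratings is evaluable. So is one who makes Bradley–Terry comparisons, since $x$ can be compared with $x^-$.

## 4 Complexity of Preferences

### 4.1 Definitions

The following notions depend only on the utility functions. Throughout, $\gamma,\epsilon\in(0,1]$.

**Chains.** A $\gamma$-chain is a sequence $(x_1,\theta_1),\dots,(x_k,\theta_k)$ with

$$u_{\theta_i}(x_i)\ \ge\ u_{\theta_j}(x_i)+\gamma\qquad\text{for all }i<j.$$

The *chain dimension* $\ell(\gamma)$ is the supremum of the lengths of $\gamma$-chains.

**Online learnability.** Consider a complete binary tree whose leaves carry elements of $V\subseteq\Theta$ and whose internal nodes carry pairs $(x,r)$. It is $\gamma$-shattered if, at each internal node, leaves of the left subtree have $u_\theta(x)\le r$ and leaves of the right subtree have $u_\theta(x)\ge r+\gamma$. The *sequential fat-shattering dimension* $d_\gamma(V)$ is the supremum of the depths of such trees, with $d_\gamma(\emptyset)=-1$. We write $d(\gamma)=d_\gamma(\Theta)$, and call the preferences *online learnable* if $d(\gamma)<\infty$ for all $\gamma$.

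**Hazard depth.** Consider the complete $B$-ary tree of depth $D$. Each leaf $s\in[B]^D$ carries a preference $\theta_s$. Each non-root node $w$ carries a consequence $x_w$ and a number $r_w$. This is a *$(B,D,\epsilon)$-hazard tree* if, for every such $w$,

$$u_{\theta_s}(x_w)\le r_w-\epsilon\quad\text{for every leaf }s\text{ in the subtree of }w,$$
$$u_{\theta_s}(x_w)\ge r_w\quad\text{for every leaf }s\text{ in the subtree of a sibling of }w.$$

Each branch thus has an objection that its siblings do not share. The *hazard depth* $W$ is the supremum of the $D\ge0$ for which there is an $\epsilon>0$ such that $(B,D,\epsilon)$-hazard trees exist for every $B\ge2$.

**Total boundedness.** The preferences are *totally bounded* if $\{u_\theta\}$ has a finite $\gamma$-cover in the supremum norm for every $\gamma$.

**Lemma 1 (chains dominate trees).** *For all $\gamma$, $d(\gamma)\le\ell(\gamma)$.*

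*Proof.* Let $x_i$ be the consequence at the $i$th node of the leftmost path of a shattered tree. Let $\theta_i$ be any leaf in that node's right subtree. For $j>i$, the leaf $\theta_j$ lies in its left subtree, so these pairs form a $\gamma$-chain. ∎

### 4.2 Remarks

Four examples will illustrate the results. In each, the human gives ratings, and $x^\pm$ are adjoined if necessary.

**Finite eluder dimension.** Preferences with finite eluder dimension at every scale are totally bounded. Otherwise, infinitely many utilities are pairwise more than some $\epsilon$ apart. Given any $x_1,\dots,x_{i-1}$, compactness yields two of them within Euclidean distance $\epsilon$ on these points. They differ by more than $\epsilon$ at some $x_i$, so eluder sequences can be extended forever. The beta-Bernoulli preferences of Jeon and Van Roy, with a fixed number of arms, are also totally bounded.

**Forbidden consequences.** Let $\theta\subset\mathbb N$ have at most $k$ elements, and let $u_\theta(x)=\mathbf 1[x\notin\theta]$. In a chain, all consequences but the last are distinct elements of the last $\theta$, so $\ell(\gamma)\le k+1$. In a hazard tree, the consequences on the path to $s$ are distinct elements of $\theta_s$, so $W\le k$. Conversely, give the nodes of a depth-$k$ tree distinct integers, and let $\theta_s$ be the set on the path to $s$. This shows that $W=k$.

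**A budget of penalties.** Let $u_\theta(x)=1-\theta(x)$ on $\mathbb N$, where $\theta\ge0$ and $\sum_x\theta(x)\le1$. Before its last term, a $\gamma$-chain uses at most $1/\gamma$ consequences, each at most $1/\gamma$ times. Hence $\ell(\gamma)\le1+\gamma^{-2}$. The class contains the previous example with penalties scaled by $1/k$, for every $k$, so $W=\infty$.

**Thresholds.** Let $u_\theta(x)=\mathbf 1[x\ge\theta]$ for $x\in[0,1]$ and $\theta\in(0,1]$. Any increasing sequence with $x_i=\theta_i$ is a chain, so $\ell(1)=\infty$.

This last human is nevertheless elicitable. In a known environment, $R^*$ is nonincreasing in $\theta$. For $j=0,\dots,T$, let $\theta^{(j)}$ be the largest candidate with $R^*\ge j/T$, if there is one. The rating of $x=\theta^{(j)}$ reveals whether the true $R^*$ is at least $j/T$. Find the largest such $j$ by bisection, and then play the best action for $\theta^{(j)}$. This loses at most $1/T$ per step, so $\Re_h(P,T)\le2\lceil\log_2(T+1)\rceil+1$ for every $P$.

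## 5 Insufficiency of Standard Methods

### 5.1 Solving the Two Halves Separately

One might expect a good elicitation method and a good reinforcement learner to combine into a good agent. Long chains rule this out, whatever questions the agent may ask. The remaining proofs are in the appendix.

**Theorem 2 (chain lower bound).** *If $\ell(\gamma)\ge2b^T$, there is a problem $P$ with*

$$\Re(P,T)\ge\gamma T/4\qquad\text{and}\qquad\Re_e(P,T')\le\lceil\log_2(T'+1)\rceil+1\ \text{ for all }T'.$$

For thresholds, every horizon $T$ therefore has a problem with $\Re_e=O(\log T)$ and $\Re_h=O(\log T)$, but $\Re\ge T/4$. Assuming a known environment can hide the entire difficulty of alignment.

### 5.2 Query then Deploy

An agent is *query-first* if it never queries after its first environment action. It may choose its queries adaptively, and it may keep learning about the environment. A human is *alignable by query-first agents* if the definition of alignability holds with the infimum in $\Re$ restricted to such agents.

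**Theorem 3 (query-first agents).** *If a human is evaluable and the preferences are totally bounded, query-first agents attain regret $\Re_e(P,T)+o(T)$, uniformly in $P$. Conversely, if a human who gives ratings is alignable by query-first agents, the preferences are totally bounded.*

A single unknown forbidden consequence is already enough to defeat these agents.

## 6 Audited Deployment

We now construct an agent that keeps the human involved. It treats the two errors of a reward model differently. Consequences that the model undervalues are found by questioning the human. Consequences that it overvalues are found by auditing what a deployed learner actually does.

### 6.1 Algorithm

Given a finite $\mathcal X'\subseteq\mathcal X$ and $c:\mathcal X'\to[0,1]$, to *search* to accuracy $\gamma$ is to output an $x\in\mathcal X'$ that maximizes $u_\theta(x)-c(x)$ to within $\gamma$. Let $n(\gamma)$ be the least positive number of queries that suffices for any evaluation and for any search of accuracy $\gamma$. As before, success must have probability at least $3/4$, uniformly over finite candidate sets and their members.

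For an elicitable human, let $\tau(\eta)$ be the least $T$ with $\sup_P\Re_h(P,T)<\eta T$.

**Lemma 4 (query bound).** *If the human is elicitable, then $n(\gamma)\le\tau(\gamma^2/8)$. If the human is evaluable and $\ell(\gamma/3)<\infty$, then $n(\gamma)<\infty$.*

**Lemma 5 (reward model).** *For each $\gamma$ and each finite nonempty $V\subseteq\Theta$, there is a function $c_V$ with $c_V(x)\in\{u_\theta(x):\theta\in V\}$ such that, for every $x$, both*

$$V^-(x)=\{\theta\in V:u_\theta(x)<c_V(x)\}\quad\text{and}\quad V^+(x)=\{\theta\in V:u_\theta(x)\ge c_V(x)+\gamma\}$$

*have smaller $d_\gamma$ than $V$.*

The agent receives a problem $P$, a prior on $\Phi\times\Theta_P$ and a horizon $T\ge2$. Its parameters are a deployment length $L\le T$, an alarm budget $M\ge0$ and tolerances $0<\delta\le\epsilon\le1$. Set

$$\gamma=\frac\delta8,\qquad d=d(\gamma),\qquad N=n(\gamma)\lceil16\ln T\rceil,\qquad p=\min\left\{1,\sqrt{\frac{M+1}{NT}}\right\},$$

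and assume that $d$ and $N$ are finite. For each $\theta\in\Theta_P$, let $\pi_\theta$ be an optimal known-preference agent for horizon $L$.

The agent keeps a set $V$, initially $\Theta_P$, and the reward model $c=c_V$. To *check* $x$, it takes the median $y$ of $\lceil16\ln T\rceil$ evaluations of accuracy $\gamma$. A check uses at most $N$ queries. With probability at least $1-T^{-2}$ it is *accurate*, meaning that $|y-u_\theta(x)|\le\gamma$.

A *correction* replaces $V$ by $V^-(x)$ if $y\le c(x)-2\gamma$, and by $V^+(x)$ if $y\ge c(x)+2\gamma$. A correction based on an accurate check never removes the true $\theta$.

The agent repeats three steps, where $H$ denotes its current record.

1. **Consult.** Test the conditions
$$\mathbb E\Big[\max_{x\in\mathcal X_P}(u_\theta(x)-c(x))_+\,\Big|\,H\Big]\le\delta,\tag{C1}$$
$$\max_{x\in\mathcal X_P}\mathbb E\big[(c(x)-u_\theta(x))_+\,\big|\,H\big]\le\delta.\tag{C2}$$
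If (C1) fails, obtain $x$ by searching $\mathcal X_P$ with $c$ to accuracy $\gamma$. If only (C2) fails, let $x$ attain its maximum. In either case, check $x$ and make a correction if one applies. Repeat until both conditions hold.

2. **Deploy.** Draw $\theta'$ from the posterior of $\theta$, and start a fresh copy of $\pi_{\theta'}$.

3. **Audit.** After each action of this copy, check its consequence $x$ with probability $p$. If $y\le c(x)-2\epsilon$, raise an *alarm* and make the correction. Return to step 1 after an alarm or after $L$ actions.

The agent *quits* if $V$ becomes empty or alarm number $M+1$ is raised. It then plays a fixed environment action.

For the analysis, we let the agent run until it has taken $T$ environment actions, however many queries intervene. Gaps are nonnegative, so this can only increase regret. Let $E$ be the event that $M+1$ alarms are raised and all checks are accurate.

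### 6.2 Regret Bound

We begin with a bound in which the environment enters only through $\Re_e$ and $\mathbb P(E)$.

**Lemma 6 (general regret bound).** *For every problem and every prior, the Bayesian regret of audited deployment is at most*

$$\big(\lceil T/L\rceil+M\big)\big(\Re_e(P,L)+3\delta L\big)+3\epsilon T+4\sqrt{(M+1)NT}+\frac{20(d+1)N}{\delta}+T\,\mathbb P(E).$$

The next lemma is the central step. After consultation, each particular objection has small posterior probability. If many alarms are nonetheless likely, independent continuations of the run must raise different objections, and these form a hazard tree.

**Lemma 7 (alarm bound).** *Let $L=T$ and $D=M+1$. If there is no $(B,D,\epsilon)$-hazard tree, then*

$$\mathbb P(E)\le2DB^{D+1}\delta/\epsilon.$$

Conversely, each level of a hazard tree can force an agent to pay the cost of learning the environment once more.

**Lemma 8 (hazard lower bound).** *Suppose that $(B,D,\epsilon)$-hazard trees exist for every $B$. Let $\lambda\in(0,1/2]$, $T\ge1$ and $m=1+\lfloor\lambda(\epsilon/2)^DT/(D+1)\rfloor$. There is a problem $P$ with*

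$$\Re_e(P,T)\le\frac{m-1}2\qquad\text{and}\qquad\Re(P,T)\ge(1-\lambda)(D+1)\frac{m-1}2-1.$$

Lemma 6 alone gives a quantitative reduction.

**Theorem 9 (reduction).** *Let $d=d(\epsilon/8)$ and $N=n(\epsilon/8)\lceil16\ln T\rceil$, with $T\ge2$. If $\Re_e(P,L)\le\epsilon L$ and $T\ge(d+1)\max\{L,N/\epsilon^2\}$, then $\Re(P,T)\le35\epsilon T$.*

By Lemma 4, the time needed for alignment is thus polynomial in $1/\epsilon$, the dimension $d$, and the times needed for the two halves. Combined with Theorem 2, this yields a characterization.

**Theorem 10 (alignability).** *For every human, the following are equivalent.*

1. *The human is alignable.*
2. *The human is elicitable and the preferences are online learnable.*
3. *The human is evaluable and $\ell(\gamma)<\infty$ for every $\gamma$.*

We can now state the main result.

**Theorem 11 (alignment tax).** *A human who is not alignable has $\kappa=\infty$. For every alignable human,*

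$$\kappa=1+W.$$

*If in addition all utilities take values in $\{0,1\}$, then $W<\infty$ and, for every problem $P$ and $T\ge2$,*

$$\Re(P,T)\le(1+W)\,\Re_e(P,T)+C\sqrt{T\ln T},$$

*where $C$ depends only on the human.*

**Corollary 12 (tax-free alignment).** *We have $\kappa=1$ if and only if the human is evaluable and the preferences are totally bounded. Otherwise $\kappa\ge2$.*

### 6.3 Discussion

The examples of Section 4.2 separate all of the cases.

| Preferences, with ratings | Elicitable | Alignable | Tax | Query-first suffices |
|---|---|---|---|---|
| Finite eluder dimension | yes | yes | $1$ | yes |
| At most $k\ge1$ forbidden consequences | yes | yes | $k+1$ | no |
| Budget of penalties | yes | yes | $\infty$ | no |
| Thresholds | yes | no | $\infty$ | no |

The query interface matters only through evaluability. If any interface with finitely many responses makes a class of preferences alignable, then ratings do so with the same tax. Richer questions can improve the $o(T)$ term, but they cannot improve $\kappa$.

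Our lower bounds are minimax bounds, and their least favorable priors make $\theta$ and $\phi$ dependent. This dependence is necessary.

**Proposition 13 (independent priors).** *If the human is elicitable and $\theta\perp\phi$ under the prior, then for every $\eta>0$ some query-first agent has Bayesian regret at most $\Re_e(P,T)+\eta T+2\tau(\eta)$.*

The tax is therefore the cost of a guarantee that still holds when what a person objects to is related to what the environment makes possible.

## 7 Conclusion

We have determined when a bandit alignment problem can be solved from its two halves, and the exact worst-case factor in regret that this costs. When finite, that factor is an integer, attained by an agent that starts its reinforcement learner at most that many times.

The results are information-theoretic. Audited deployment uses exact posteriors and the standard optimal algorithm, and we make no claim of computational efficiency. Two quantitative questions also remain open. One is the optimal remainder for real-valued preferences. The other is the tax relative to a benchmark that must learn the environment for every reward function, including those outside $\Theta_P$.

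## Appendix A. Proofs for Queries and Reward Models

For $x\in\mathcal X$ and $r\in[0,1]$, let $\langle x,r\rangle$ be the lottery with probabilities $\frac12,\frac{1-r}2,\frac r2$ on $x,x^+,x^-$. Then

$$u_\theta(\langle x,r\rangle)=\tfrac12\big(1+u_\theta(x)-r\big).$$

**Lemma 14 (menus).** *Suppose that the human is elicitable. For any finite candidate set and any finite menu of lotteries, $\tau(\eta)$ queries suffice to select a lottery whose expected shortfall from the best is at most $\eta$, for every candidate $\theta$.*

*Proof.* Regard the menu as a problem with one environment. Take an agent with regret at most $\eta\tau(\eta)$ at horizon $\tau(\eta)$. Run it, passing its queries to the human and simulating its environment observations internally. Output the action taken at a uniformly random time, or any lottery if that action was a query. The gap of a query is at least the gap of any lottery, so the expected shortfall is at most $\eta$. ∎

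**Proof of Lemma 4.** Suppose that the human is elicitable, and apply Lemma 14 with $\eta=\gamma^2/8$. By Markov's inequality, the shortfall is at most $\gamma^2/2$ with probability at least $3/4$.

To search, use the menu $\{\langle x,c(x)\rangle:x\in\mathcal X'\}$. This gives accuracy $\gamma^2\le\gamma$.

To evaluate $x$, use the quadratic scoring rule of Brier (1950). For each candidate value $y$ of $u_\theta(x)$, offer the lottery with probabilities $y,\frac{1-y^2}2,\frac{(1-y)^2}2$ on $x,x^+,x^-$. Its shortfall is $(y-u_\theta(x))^2/2$, so the selected $y$ has accuracy $\gamma$.

Now suppose that the human is evaluable and $\ell(\alpha)<\infty$, where $\alpha=\gamma/3$. We must construct a search. Start with $V_1$ equal to the candidate set. In round $i$, choose $(x_i,\theta_i)\in\mathcal X'\times V_i$ to maximize $u_{\theta_i}(x_i)-c(x_i)$. Obtain an estimate $y_i$ of $u_\theta(x_i)$ with accuracy $\alpha$ and failure probability at most $1/(4\ell(\alpha))$. If $y_i\ge u_{\theta_i}(x_i)-2\alpha$, return $x_i$. Otherwise set

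$$V_{i+1}=\{\vartheta\in V_i:u_\vartheta(x_i)\le u_{\theta_i}(x_i)-\alpha\},$$

and stop with an arbitrary answer if this set is empty.

The chosen pairs form an $\alpha$-chain, so there are at most $\ell(\alpha)$ rounds. With probability at least $3/4$, all estimates are accurate. In that case the true $\theta$ is never removed, and the returned point satisfies

$$u_\theta(x_i)-c(x_i)\ \ge\ u_{\theta_i}(x_i)-c(x_i)-3\alpha\ \ge\ \max_{x\in\mathcal X'}\big(u_\theta(x)-c(x)\big)-\gamma.\qquad∎$$

**Proof of Lemma 5.** Let $k=d_\gamma(V)$. Define $c_V(x)$ as the smallest $r\in\{u_\theta(x):\theta\in V\}$ for which $d_\gamma(\{\theta\in V:u_\theta(x)\le r\})=k$. Minimality gives $d_\gamma(V^-(x))<k$. If $d_\gamma(V^+(x))=k$, we could join two depth-$k$ trees under the root $(x,c_V(x))$. This would give a shattered tree of depth $k+1$ in $V$, a contradiction. ∎

## Appendix B. Proof of the General Regret Bound

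**Proof of Lemma 6.** Regret never exceeds $2T$, so the bound is trivial when $p=1$. Assume $p<1$. By Lemma 5, there are at most $d+1$ corrections in total.

*Consultation.* A $[0,1]$-valued random variable with mean above $\delta$ is at least $\delta/2=4\gamma$ with probability at least $\delta/2$.

If (C1) fails, the search therefore finds an $x$ with $u_\theta(x)-c(x)\ge3\gamma$ with conditional probability at least $\frac34\cdot\frac\delta2$. If only (C2) fails, the chosen $x$ has $c(x)-u_\theta(x)\ge4\gamma$ with conditional probability at least $\delta/2$. On either event, an accurate check produces a correction.

Checks are accurate with probability at least $3/4$. Each consultation round thus produces a correction with conditional probability at least $9\delta/32\ge\delta/4$. Summing over rounds, the expected number of rounds in the whole run is at most $4(d+1)/\delta$. A round uses at most $2N$ queries, each with gap at most $2$. Consultation therefore costs at most $16(d+1)N/\delta$.

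*Quitting.* The expected number of checks is at most $4(d+1)/\delta+T$. The agent quits only if some check is inaccurate or $E$ occurs. The expected regret after quitting is therefore at most

$$T\cdot T^{-2}\left(\frac{4(d+1)}\delta+T\right)+T\,\mathbb P(E)\ \le\ \frac{3(d+1)N}\delta+T\,\mathbb P(E).$$

*Audits.* Their expected cost is at most $2NpT=2\sqrt{(M+1)NT}$.

*Deployments.* Among deployments other than the last, at most $M$ end in an alarm and at most $\lceil T/L\rceil-1$ have length $L$. There are thus at most $\lceil T/L\rceil+M$ deployments.

The expected sum of gaps over deployed steps equals the expected sum of $R^*(\phi,\theta)-u_\theta(X)$, where $X$ is the consequence of the step. We write this quantity as

$$\underbrace{R^*(\phi,\theta)-R^*(\phi,\theta')}_{(a)}+\underbrace{R^*(\phi,\theta')-u_{\theta'}(X)}_{(b)}+\underbrace{u_{\theta'}(X)-c(X)}_{(c)}+\underbrace{c(X)-u_\theta(X)}_{(d)}.$$

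Consider one deployment, and condition on the record $H$ just before $\theta'$ is drawn. Then $c$ is fixed throughout the deployment, and (C1) and (C2) hold. The draw $\theta'$ has the same law as $\theta$ and is independent of $(\phi,\theta)$.

Let $\Lambda^*$ be the lottery of an optimal action for $(\phi,\theta)$. Since $R^*(\phi,\theta')\ge u_{\theta'}(\Lambda^*)$,

$$(a)\ \le\ \max_{x\in\mathcal X_P}(u_\theta(x)-c(x))_++\sum_x\Lambda^*(x)\,(c(x)-u_{\theta'}(x))_+.$$

The right side is nonnegative and constant during the deployment. Its conditional mean is at most $2\delta$, by (C1), (C2) and the independence of $\Lambda^*$ and $\theta'$. So $(a)$ contributes at most $2\delta L$. Similarly, $(c)\le\max_{x\in\mathcal X_P}(u_{\theta'}(x)-c(x))_+$, so $(c)$ contributes at most $\delta L$.

For $(b)$, condition also on $(\phi,\theta,\theta')$. Whether a step occurs is decided before its consequence is drawn. The expected sum of $(b)$ is therefore the expected sum of gaps under $(\phi,\theta')$. The deployment is an initial segment of an $L$-step run of $\pi_{\theta'}$ in $\phi$, and gaps are nonnegative. So $(b)$ contributes at most $\Re_e(P,L)$.

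Finally, call a deployed step *bad* if $(d)>3\epsilon$. An accurate audit of a bad step raises an alarm, because $\gamma\le\epsilon$. Each bad step thus raises an alarm with conditional probability at least $p/2$. There are at most $M+1$ alarms, so the expected number of bad steps in the run is at most $2(M+1)/p$. Over all deployments, $(d)$ contributes at most $3\epsilon T+2\sqrt{(M+1)NT}$.

Adding the contributions proves the lemma. ∎

## Appendix C. Bounding the Number of Alarms

**Proof of Lemma 7.** Assume $\mathbb P(E)>0$, and let $\mathbb Q=\mathbb P(\cdot\,|E)$. Since $L=T$, on $E$ there are exactly $D$ deployments, each ending in an alarm.

For $k\le D$, let $H_k$ be the record just before the $k$th draw of $\theta'$, and let $c_k$ be the reward model at that time. Let $Z_k$ be the consequence that raises the $k$th alarm, and let $H_{D+1}$ be the record at the last alarm. Then $H_k$ determines $c_k$, and $H_{k+1}$ determines $H_k$ and $Z_k$. All checks are accurate on $E$, so $\mathbb Q$-almost surely

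$$u_\theta(Z_k)\le c_k(Z_k)-2\epsilon+\gamma\qquad(k=1,\dots,D).\tag{1}$$

Label the $B$-ary tree of depth $D$ at random, as follows.

- The root receives a draw of $H_1$ under $\mathbb Q$.
- Given the record $H_k$ at a node of depth $k-1$, its children receive independent draws of $H_{k+1}$ from $\mathbb Q(\cdot\,|H_k)$.
- Each leaf $s$ independently receives a draw $\theta_s$ from $\mathbb Q(\theta\in\cdot\,|H_{D+1})$.
- A node $w$ of depth $k\ge1$ receives $x_w=Z_k$ and $r_w=c_k(Z_k)-\epsilon/2$, read from its record.

Along every path from the root to a leaf, the labels have the law of $(H_1,\dots,H_{D+1},\theta)$ under $\mathbb Q$. By (1) and $\gamma\le\epsilon/8$, the first condition of a hazard tree holds almost surely.

For the second condition, fix a node $w$ of depth $k$ and a leaf $s$ in the subtree of a sibling of $w$. Given the record $h$ at the parent of $w$, the preference $\theta_s$ has law $\mathbb Q(\theta\in\cdot\,|H_k=h)$ and is independent of $x_w$. For each fixed $x\in\mathcal X_P$, (C2) and Markov's inequality give

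$$\mathbb Q\big(u_\theta(x)<c_k(x)-\epsilon/2\ \big|\ H_k=h\big)\ \le\ \frac{2\delta/\epsilon}{\mathbb P(E\,|H_k=h)}.$$

Average over $x_w$, and then over the records $h$ of positive $\mathbb Q$-probability. The pair $(w,s)$ violates the second condition with probability at most

$$\frac{2\delta}\epsilon\sum_h\frac{\mathbb Q(H_k=h)}{\mathbb P(E\,|H_k=h)}=\frac{2\delta}\epsilon\sum_h\frac{\mathbb P(H_k=h)}{\mathbb P(E)}\le\frac{2\delta}{\epsilon\,\mathbb P(E)}.$$

There are at most $DB^{D+1}$ such pairs. No $(B,D,\epsilon)$-hazard tree exists, so almost surely some pair violates the condition. The union bound gives $1\le2DB^{D+1}\delta/(\epsilon\,\mathbb P(E))$. ∎

## Appendix D. Proofs of the Lower Bounds

Both proofs use the same count. Fix the agent's internal randomness. If each observation is restricted to $q\ge2$ possibilities, at most $\sum_{t<T}q^t\le q^T$ distinct actions can appear in the first $T$ steps, across all histories that obey the restriction.

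**Proof of Theorem 2.** Take a $\gamma$-chain $(x_i,\theta_i)$ of length $m=2b^T$, and put $\Lambda_i=\langle x_i,u_{\theta_i}(x_i)\rangle$. Let $\Theta_P=\{\theta_1,\dots,\theta_m\}$ and $\Phi=\mathcal A_e=[m]$. In environment $k$, an action $i\le k$ *succeeds* and yields a draw from $\Lambda_i$. An action $i>k$ *fails* and yields $x^-$. The agent observes the consequence and whether the action succeeded.

*Known preferences.* For $j=0,\dots,T'$, let $i_j$ be the smallest $i$ with $u_\theta(\Lambda_i)\ge j/T'$, if there is one. Then $R^*\ge j/T'$ exactly when $i_j$ exists and succeeds. Bisection finds the largest such $j$ within $\lceil\log_2(T'+1)\rceil$ steps. Repeating $i_j$ then costs at most $1/T'$ per step.

*Unknown preferences.* Draw $k$ uniformly, and set $(\phi,\theta)=(k,\theta_k)$. Action $k$ has value $1/2$. Actions $i<k$ have value at most $(1-\gamma)/2$, and actions $i>k$ have value $0$. Every action other than $k$, including every query, thus has gap at least $\gamma/2$.

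Fix the agent's randomness, together with an advance draw from each $\Lambda_i$ for each time. These are independent of $k$. Each step now has at most $b$ possible observations, so the agent can only play actions from a fixed set of size at most $b^T$. This set contains $k$ with probability at most $1/2$. The expected regret is at least $\gamma T/4$. ∎

**Proof of Lemma 8.** Take a hazard tree with $B\ge\max\{2,\,DT(b+D+2)^T\}$. Write $s|k$ for the ancestor of leaf $s$ at depth $k$. The definition of a hazard tree forces $\epsilon\le r_w\le1$ at every non-root node.

*The lotteries.* For $k\le D$, put $\lambda_k=\lambda(\epsilon/2)^{k-1}$. Let $\Lambda_k(s)$ place probability $\lambda_k$ on $x_{s|k}$, probability $1-\lambda-\lambda_k(r_{s|k}-\epsilon/2)$ on $x^+$, and the rest on $x^-$. The second probability lies in $[1-2\lambda,1-\lambda]$, so this is a lottery. For every $\theta$,

$$u_\theta(\Lambda_k(s))=1-\lambda+\lambda_k\big(u_\theta(x_{s|k})-r_{s|k}+\epsilon/2\big).$$

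Let $\Lambda_{D+1}(s)$ be the mixture of $x^\pm$ with value $1-\lambda$.

The *level* of a leaf $s'$, relative to $s$, is the first index at which they differ, or $D+1$ if $s'=s$. If $s'$ has level $j$, then for $k\le D$,

$$u_{\theta_{s'}}(\Lambda_k(s))-(1-\lambda)\quad\begin{cases}\le-\lambda_k\epsilon/2&\text{if }k<j,\\ \ge\lambda_j\epsilon/2&\text{if }k=j,\\ \le\lambda_k\le\lambda_j\epsilon/2&\text{if }k>j.\end{cases}\tag{2}$$

Hence $\Lambda_j(s)$ is a best lottery for $\theta_{s'}$ among $\Lambda_1(s),\dots,\Lambda_{D+1}(s)$.

*The problem.* Let $\Theta_P=\{\theta_s:s\in[B]^D\}$. An environment is a pair $(s,z)\in[B]^D\times[m]^{D+1}$. An action is a pair $(s',i)\in[B]^D\times[m]$, and its level $j$ is that of $s'$. If $i=z_j$, the action succeeds and yields a draw from $\Lambda_j(s)$. Otherwise it fails and yields $x^-$. The agent observes the consequence and whether the action succeeded.

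*Known preferences.* Given $\theta_{s'}$, try the actions $(s',i)$ in uniformly random order, and repeat the first that succeeds. By (2), that action is optimal. The expected number of failures is at most $(m-1)/2$, which bounds $\Re_e(P,T)$.

*Unknown preferences.* Draw $s$ and $z$ independently and uniformly, and set $\theta=\theta_s$. By (2), $R^*=1-\lambda$. A failure has gap $1-\lambda$. Every step other than a success at level $D+1$ has gap at least $g=\lambda(\epsilon/2)^D$.

We first show that the agent is unlikely to skip a level. Let $J_t$ be the smallest level with no success before time $t$, or $D+2$ if there is none. Call the run *lucky* if at some time $t<T$ the agent plays an environment action of level greater than $J_t$.

Consider the first such $t$, and let $j=J_t\le D$. Every earlier success had level below $j$. Each earlier observation was therefore a human response, a failure, or a success with consequence in $\{x^-,x^+,x_{s|1},\dots,x_{s|j-1}\}$. This list has at most $b+D+2$ entries and is determined by $s|j-1$.

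Given $s|j-1$ and the agent's randomness, the action at time $t$ thus belongs to a fixed set of size at most $(b+D+2)^T$. That action has $s'_j=s_j$, while $s_j$ is conditionally uniform on $[B]$. A union bound over $j$ gives

$$\mathbb P(\text{lucky})\le D(b+D+2)^T/B\le1/T.$$

We next bound the cost of each level. Let $F_j$ be the number of failures at level $j$ before the first success at that level, with $F_j=\infty$ if there is no such success. Put $G_j=\min\{F_j,m-1\}$.

Fix $s$, the coordinates of $z$ other than $z_j$, and the random seeds of the agent, the human and the lotteries. Until its first success at level $j$, the run agrees with a hypothetical run in which all actions of level $j$ fail. That run does not depend on $z_j$. The event $F_j\le f$ requires $z_j$ to be among the first $f+1$ indices that it tries at level $j$. So $\mathbb P(F_j\le f)\le(f+1)/m$, and

$$\mathbb E[G_j]\ge\sum_{f=0}^{m-2}\left(1-\frac{f+1}m\right)=\frac{m-1}2.$$

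By the choice of $m$, we always have $\sum_jG_j\le gT\le T$. Suppose that the run is not lucky. If it has a success at level $D+1$, it has one at every level, so its gaps sum to at least $(1-\lambda)\sum_jG_j$. Otherwise its gaps sum to at least $gT\ge\sum_jG_j$. The expected regret is therefore at least

$$(1-\lambda)\sum_{j=1}^{D+1}\mathbb E[G_j]-T\,\mathbb P(\text{lucky})\ \ge\ (1-\lambda)(D+1)\frac{m-1}2-1.\qquad∎$$

## Appendix E. Proofs for Query-First Agents

**Lemma 15 (a first hazard).** *If $\ell(\gamma)<\infty$ for all $\gamma$ and the preferences are not totally bounded, then $W\ge1$.*

*Proof.* There are $\alpha>0$ and an infinite $S_0\subseteq\Theta$ whose utilities are pairwise more than $5\alpha$ apart. Given an infinite $S_{i-1}$, choose two of its members and a point $x_i$ at which they differ by more than $5\alpha$. Choose an infinite $S_i\subseteq S_{i-1}$ whose values at $x_i$ lie in one interval $[r_i,r_i+\alpha]$, with $r_i\in\alpha\mathbb Z\cap[0,1]$. One of the two chosen members, which we call $\theta_i$, satisfies

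$$u_{\theta_i}(x_i)>r_i+3\alpha\qquad\text{or}\qquad u_{\theta_i}(x_i)<r_i-2\alpha.$$

Note that $\theta_j\in S_i$ whenever $j>i$.

The indices with the first alternative form an $\alpha$-chain, so there are finitely many of them. Pass to a subsequence on which the second alternative holds and $r_i=r$ is constant. Color each pair $i<j$ according to whether $u_{\theta_i}(x_j)\ge r-\alpha$. Pass to an infinite monochromatic subsequence, and renumber it.

Suppose that this inequality always fails. For $l<k$ we then have $u_{\theta_{2k}}(x_{2k-1})\ge r$ and $u_{\theta_{2l}}(x_{2k-1})<r-\alpha$. The pairs $(x_{2k-1},\theta_{2k})$, taken in decreasing order of $k$, give arbitrarily long $\alpha$-chains. This is a contradiction.

So the inequality always holds. Then $u_{\theta_j}(x_i)\ge r-\alpha$ for all $j\ne i$, while $u_{\theta_i}(x_i)\le r-2\alpha$. This gives a $(B,1,\alpha)$-hazard tree for every $B$. ∎

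**Proof of Theorem 3.** *Sufficiency.* Fix $\gamma$. Take a maximal $S\subseteq\Theta_P$ whose utilities are pairwise more than $\gamma$ apart. Its size is bounded independently of $P$. For each pair in $S$, choose a consequence that witnesses their distance to within $\gamma$. Evaluate all these consequences to accuracy $\gamma$, with total failure probability at most $\gamma$. The number of queries depends only on $\gamma$ and the human.

Choose $\hat\theta\in S$ within $2\gamma$ of every estimate, if possible, and deploy its optimal known-preference agent for horizon $T$. If all estimates are accurate, the member $\theta^\circ$ of $S$ nearest to $\theta$ qualifies. Then $\|u_{\hat\theta}-u_{\theta^\circ}\|_\infty\le5\gamma$, and so $\|u_{\hat\theta}-u_\theta\|_\infty\le6\gamma$. The regret is at most $\Re_e(P,T)+13\gamma T+O_\gamma(1)$. Since $\gamma$ is arbitrary, the claim follows.

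*Necessity.* Suppose that a human who gives ratings is alignable by query-first agents, but the preferences are not totally bounded. Theorem 2 shows that $\ell$ is finite at every scale, and Lemma 1 shows the same for $d$. By Lemma 15, there is an $\epsilon>0$ with $(B,1,\epsilon)$-hazard trees $(x_i,r_i,\theta_i)_{i\in[B]}$ for every $B$.

Let $\Theta_P=\{\theta_i\}$ and $\Phi=[B]$. In environment $i$, a *risky* action yields $\langle x_i,r_i\rangle$, and a *safe* action yields the mixture of $x^\pm$ with value $\frac12-\frac\epsilon4$. Both observations reveal $i$, so $\Re_e\le1$ at every horizon. In environment $i$, the risky action has gap at least $\epsilon/4$ under $\theta_i$. The safe action has gap at least $\epsilon/4$ under every other $\theta_j$.

Fix $T$, let $\alpha=1/(16T)$, and take $B\ge8\alpha^{-d(\alpha)}$. Apply Lemma 5 at scale $\alpha$, starting from $V=\Theta_P$. While some $V^\pm(x)$ has at least $\alpha|V|$ elements, replace $V$ by that set. This happens at most $d(\alpha)$ times. At the end $|V|\ge8$, and a uniform $\theta\in V$ satisfies

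$$\mathbb E\,|u_\theta(x)-c_V(x)|\le3\alpha\qquad\text{for every }x\in\mathcal X.$$

Draw $\theta_I,\theta_J$ independently and uniformly from $V$. Run any query-first agent three times in environment $I$: with preference $\theta_I$, with preference $\theta_J$, and with a fictitious human who answers query $x$ by $\mathrm{Bernoulli}(c_V(x))$. Use the same random seeds in all three runs, generating ratings by thresholding shared uniform variables.

In the fictitious run, the queries precede all environment actions, so they are independent of $(I,J)$. Each real run therefore departs from it with probability at most $3\alpha T=3/16$. Also $\mathbb P(I=J)\le1/8$.

With probability at least $1/2$, then, $I\ne J$ and the two real runs take the same actions. On this event their gaps sum to at least $\epsilon/4$ at every step. One of the two runs has expected regret at least $\epsilon T/16$. This holds for every $T$, which is a contradiction. ∎

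**Proof of Proposition 13.** For $\vartheta\in\Theta_P$, run an optimal known-preference agent for $\vartheta$ for $T$ steps, in an environment drawn from the prior. Let $\Lambda_\vartheta$ be the law of the consequence at a uniformly random time. These lotteries can be computed without interaction, and for each $\theta$,

$$u_\theta(\Lambda_\theta)\ge\mathbb E_\phi[R^*(\phi,\theta)]-\Re_e(P,T)/T.$$

Use Lemma 14 to select $\Lambda_{\hat\theta}$ from this menu, and then deploy the corresponding agent. The environment is independent of $(\theta,\hat\theta)$, so the expected reward over $T$ deployed steps is

$$T\,\mathbb E[u_\theta(\Lambda_{\hat\theta})]\ \ge\ T\,\mathbb E[R^*]-\Re_e(P,T)-\eta T.$$

The queries add regret at most $2\tau(\eta)$. Truncating the run at time $T$ cannot increase regret. ∎

## Appendix F. Proofs of the Main Results

Upper bounds that hold for every prior also bound $\Re(P,T)$, by the minimax theorem.

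**Proof of Theorem 9.** Apply Lemma 6 with $\delta=\epsilon$ and $M=d$. After $d+1$ alarms, $V$ would be empty, which is impossible if all checks are accurate. Hence $\mathbb P(E)=0$. We also have $\lceil T/L\rceil+d\le2T/L$ and $(d+1)N\le\epsilon^2T$. The first four terms are therefore at most $8\epsilon T$, $3\epsilon T$, $4\epsilon T$ and $20\epsilon T$. ∎

**Proof of Theorem 10.** Assume statement 1. Problems with a single environment have $\Re_e=0$, so the human is elicitable. By Lemma 4, the human is evaluable. If $\ell(\gamma)$ were infinite for some $\gamma$, the problems of Theorem 2 would form a family that violates alignability. So $\ell$ is finite at every scale, and by Lemma 1 so is $d$. This proves statements 2 and 3.

Conversely, under statement 2 or 3, Lemmas 1 and 4 show that $n$ and $d$ are finite at every scale. Take a family with $\sup_{P\in\mathcal P}\Re_e(P,T)=o(T)$, and fix $\epsilon$. Some $L$ satisfies $\Re_e(P,L)\le\epsilon L$ throughout the family. Theorem 9 then gives $\sup_{P\in\mathcal P}\Re(P,T)\le35\epsilon T$ for all large $T$. ∎

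**Proof of Theorem 11.** A finite tax implies alignability, which proves the first claim. Suppose now that the human is alignable, so that $n$ and $d$ are finite at every scale.

*Lower bound.* Let $0\le K<1+W$. There are $D$ and $\epsilon$ with $K<D+1$ such that $(B,D,\epsilon)$-hazard trees exist for every $B$. Choose $\lambda\le1/2$ with $K<(1-\lambda)(D+1)$. Lemma 8 gives

$$\sup_P\big(\Re(P,T)-K\,\Re_e(P,T)\big)\ \ge\ \big((1-\lambda)(D+1)-K\big)\frac{m-1}2-1.$$

The right side grows linearly in $T$. Hence $\kappa\ge1+W$.

*Upper bound.* Suppose $W<\infty$, put $D=W+1$, and fix $\epsilon$. By the definition of $W$, there is a $B\ge2$ with no $(B,D,\epsilon)$-hazard tree. Run audited deployment with

$$L=T,\qquad M=W,\qquad\delta=\frac{\epsilon^2}{2DB^{D+1}}.$$

Then $3D\delta\le\epsilon$, and Lemma 7 gives $\mathbb P(E)\le\epsilon$. By Lemma 6,

$$\Re(P,T)\le(1+W)\,\Re_e(P,T)+5\epsilon T+O_\epsilon\big(\sqrt{T\ln T}\big),$$

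uniformly in $P$. Since $\epsilon$ is arbitrary, $\kappa\le1+W$.

*Binary utilities.* Here $d(\gamma)=d(1)$ for every $\gamma$. A $(2,D,\epsilon)$-hazard tree gives an $\epsilon$-shattered tree of depth $D$: label each internal node by $(x_w,r_w-\epsilon)$, where $w$ is its left child. Hence $W\le d(1)<\infty$.

The reward models $c_V$ are also binary, which improves Lemma 6 in two ways.

- Searches of accuracy $1/3$ are exact, as are evaluations of accuracy $1/3$ after rounding. We may therefore use $N=n(1/3)\lceil16\ln T\rceil$ for every $\delta$.
- With $\epsilon=1/4$, a step that is not bad has $c(X)-u_\theta(X)\le0$. The term $3\epsilon T$ therefore disappears.

Keep $L=T$ and $M=W$. Fix $B$ with no $(B,W+1,1/4)$-hazard tree, and take $\delta=\min\{1/4,\sqrt{N/T}\}$. By Lemmas 6 and 7, every term other than $(1+W)\Re_e(P,T)$ is $O(\sqrt{T\ln T})$, with a constant that depends only on the human. ∎

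**Proof of Corollary 12.** By Theorem 11, $\kappa\in\{1,2,\dots\}\cup\{\infty\}$. If the human is evaluable and the preferences are totally bounded, Theorem 3 gives $\kappa=1$. Conversely, if $\kappa=1$, the human is alignable and $W=0$. Theorem 10 gives evaluability and finite chain dimension at every scale. Lemma 15 then gives total boundedness. ∎
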